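# A Semicircle Law for Nonnegative Deconvolution Weights under Normal Errors and Normal Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deconvolution of a univariate density by unpenalized nonnegative weighting of the data is considered. The errors are normal with variance $\sigma^2$, and the target is a positive continuous density whose logarithm is asymptotic to $-x^2/(2\tau^2)$. We find the limiting configuration of the nonzero weights. When the weights maximize the likelihood they form $\{1+o_P(1)\}\log n/\{2\operatorname{arccosh}(1+\sigma^2/\tau^2)\}$ clusters, and the rescaled positions of the clusters follow Wigner's semicircle law. The same holds for the atoms of the nonparametric maximum likelihood estimator. The least squares weights of Hazelton and Turlach, with a normal kernel and non-random bandwidth $O(1/\log n)$, follow a semicircle law with fewer clusters, apart from a tail region of negligible total weight. Each estimator recovers the characteristic function at a polynomial rate up to an explicit frequency, and on no band wider by a fixed factor. This frequency exceeds the classical noise cut-off, and is strictly larger for likelihood than for least squares.

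**Key words:** Deconvolution, Hermite functions, Measurement error, Nonparametric maximum likelihood, Potential theory, Weights.

## 1 Introduction

In this article we study what nonnegativity does to a deconvolution estimator when no other regularization is applied. The question arises in measurement error problems, where nonnegative weights are used to obtain bona fide density estimates. It also arises in empirical Bayes inference, where the fitted distribution serves as a prior (e.g. Koenker and Mizera, 2014).

The data are

$$Y_i=X_i+Z_i\qquad(i=1,\ldots,n),\tag{1}$$

where all variables on the right are independent. The $X_i$ have unknown distribution $F$ with density $f$. The $Z_i$ have known density $\eta=\phi_\sigma$, the centred normal density with standard deviation $\sigma$. Thus $Y_i$ has density $g=f*\eta$. We write $\psi_a$ for the characteristic function of a density or measure $a$.

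The classical estimator of Stefanski and Carroll (1990) divides the empirical characteristic function by $\psi_\eta$. At frequency $t$ the quotient has standard deviation close to $n^{-1/2}e^{\sigma^2t^2/2}$ when $|t|$ is large, so it is of no use beyond $|t|=\sigma^{-1}(\log n)^{1/2}$. See Carroll and Hall (1988) for the resulting rates.

Hazelton and Turlach (2009) proposed instead the weighted kernel estimator

$$\hat f_{\boldsymbol w}=\mu_{\boldsymbol w}*\phi_h,\qquad \mu_{\boldsymbol w}=\frac1n\sum_{i=1}^nw_i\delta_{Y_i},\qquad w_i\ge0,\quad\sum_{i=1}^nw_i=n.\tag{2}$$

They motivated it by the oracle weights $f(Y_i)/g(Y_i)$, and selected $\boldsymbol w$ by minimizing an integrated squared discrepancy. They found the unpenalized solution too variable to use, and attributed this to the numerical singularity of their quadratic program. They also left open whether another discrepancy would be preferable. Both matters turn on which of the $n$ weights are nonzero.

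Most work on that question concerns a related estimator, the nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz (1956). Lindsay (1983) showed that it has at most $n$ atoms. Polyanskiy and Wu (2020) applied Jensen's formula to the gradient of the likelihood and proved that there are $O(\log n)$ atoms when $F$ is sub-Gaussian, an order that is attained for normal $F$. Han et al. (2026) studied such bounds in higher dimensions. Ma et al. (2024) found the order of the number of atoms needed to approximate a normal mixture, and Polyanskiy and Sellke (2025) examined certified computation of the support. As far as we know, neither the exact asymptotic number of atoms nor their limiting distribution has been found, even for normal $F$.

We obtain both, for the NPMLE and for weights on the data, when $f$ has tails of normal type. We then deduce the exact band of frequencies that each estimator recovers at a polynomial rate. It is known that side information can widen this band; see Donoho et al. (1992) for nonnegativity with sparsity, and Meister (2007) and Batenkov et al. (2019) for support and growth constraints. Our result also shows where each particular estimator fails, and so allows two discrepancies to be ranked.

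The semicircle law is stated in the next section. Its consequences for resolution and regularization are covered in section 3. The constants are evaluated for some test densities in section 4, and section 5 contains concluding remarks. Proofs are in the appendices.

## 2 The Nonzero Weights in Theory

### 2.1 Two Discrepancy Criteria

Let $G_n$ be the empirical distribution of the data and let $\breve g=G_n*\phi_h$. The least squares weights of Hazelton and Turlach (2009) minimize

$$Q(\boldsymbol w)=\int\{\hat f_{\boldsymbol w}*\eta(y)-\breve g(y)\}^2\,dy\tag{3}$$

subject to the constraints in (2). The natural competitor maximizes

$$\sum_{i=1}^n\log\{\mu*\eta(Y_i)\}.\tag{4}$$

Maximization over the measures $\mu_{\boldsymbol w}$ gives the likelihood weights, as in Lashkari and Golland (2007). Maximization over all probability measures gives the NPMLE.

Below, $\hat\mu$ denotes any solution of one of these three problems. We set $\ell=1$ for least squares and $\ell=2$ for either likelihood estimator.

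An estimator confined to the data may imitate one atom by weighting adjacent observations. We therefore define a *cluster* to be a maximal run of consecutive order statistics with positive weights, positioned at its smallest member. For the NPMLE a cluster is simply an atom.

### 2.2 A Semicircle Law

For $\tau>0$ put $\lambda=\sigma^2/\tau^2$, and define positive numbers $u$, $R_n$ and $T_n$ by

$$\sinh^2u=\frac\lambda\ell,\qquad R_n^2=\frac{\sigma^2\log n}{(1+\lambda)\,u\tanh u},\qquad T_n^2=(1+\lambda)\,\frac{\tanh u}{u}\,\frac{\log n}{\sigma^2}.\tag{5}$$

**Theorem 1:**
Assume that

(i) The density $f$ is positive and continuous, and $x^{-2}\log f(x)\to-1/(2\tau^2)$ as $|x|\to\infty$.

(ii) If $\ell=1$, the bandwidth $h$ is non-random and $h=O(1/\log n)$.

Let $N_n(I)$ be the number of clusters of $\hat\mu$ whose position divided by $R_n$ lies in $I$. Then, for every compact interval $I\subset(-\cosh u,\cosh u)$,

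$$\frac{N_n(I)}{\log n}\ \xrightarrow{P}\ \frac1{4u}\int_{I\cap[-1,1]}\frac2\pi\sqrt{1-x^2}\,dx.\tag{6}$$

If $\ell=2$ then (6) holds for every interval, including the whole line. If $\ell=1$ then for each $\epsilon>0$ there is $b<\cosh u$ such that $\hat\mu\{|x|>bR_n\}\le n^{-1/2+\epsilon}$ with probability tending to one.

The proof occupies appendices A to C. In particular, under (i) the number of atoms of the NPMLE is

$$\{1+o_P(1)\}\,\frac{\log n}{2\operatorname{arccosh}(1+\sigma^2/\tau^2)}.$$

Every finite normal mixture satisfies (i), with $\tau^2$ the largest component variance. Condition (ii) includes bandwidths proportional to $n^{-1/5}$. The limit depends on $f$ only through $\tau$, so the number of modes of $f$ is irrelevant to first order.

### 2.3 The Method of Proof

Following Polyanskiy and Wu (2020), we regard the atoms as zeros of an entire function $D$, the gradient of the criterion. Order bounds on the number of zeros follow from rough bounds on $|D|$. A limit law requires the exact asymptotics of $\log|D|$ in a region of the complex plane.

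Comparison with the oracle weights supplies an explicit upper bound. At a non-real point, $D$ measures the residual at a given location and frequency. We show that outside a certain ellipse no nonnegative fit can absorb the sampling noise, so that the upper bound is attained. The maximum principle then carries this equality into the ellipse. The last step is familiar from the theory of weighted polynomials (Saff and Totik, 1997).

## 3 Consequences for Implementation

### 3.1 Choice of Discrepancy

According to (6), clusters near the centre have average spacing $2\pi/T_n$. This suggests that $T_n$ is the highest frequency that $\hat\mu$ can reproduce.

**Theorem 2:**
Assume (i) and (ii), and let $0<\epsilon<1$. Then

(a) For some $c>0$, with probability tending to one,
$$\sup_{|t|\le(1-\epsilon)T_n}|\psi_{\hat\mu}(t)-\psi_f(t)|\le n^{-c}.$$

(b) For every $c>0$, with probability tending to one,
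$$\sup_{|t|\le(1+\epsilon)T_n}|\psi_{\hat\mu}(t)-\psi_f(t)|\ge n^{-c}.$$

The proof is given in appendix D.

For least squares, $\sigma^2T_n^2/\log n=\sinh(2u)/(2u)>1$. The weights of Hazelton and Turlach therefore recover frequencies at which the classical quotient is overwhelmed by noise, and they do so without knowledge of $\tau$.

Changing from $\ell=1$ to $\ell=2$ decreases $u$, and hence increases $T_n$. There is thus a band on which the maximum error of the likelihood weights is polynomially small, while that of the least squares weights is $n^{-o_P(1)}$. In this sense integrated squared difference is inferior to likelihood for every value of $\sigma/\tau$.

### 3.2 The Need for Regularization

Theorem 1 shows that the instability of the unpenalized density estimate would persist in exact arithmetic. The clusters carrying most of the weight have polynomially small diameter (appendix C). When $h$ is proportional to $n^{-1/5}$, nearly all the mass of $\hat f_{\hat{\boldsymbol w}}$ therefore lies on a set whose Lebesgue measure tends to zero. Hence $\int|\hat f_{\hat{\boldsymbol w}}-f|\to2$ in probability.

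By Scheffé's argument, the pointwise consistency asserted in Theorem 1 of Hazelton and Turlach (2009) cannot hold in this setting. We make no use of that theorem. Our findings support their recommendation of further regularization when a density is required.

## 4 Numerical Values

Table 1 evaluates the constants for the four test densities of Hazelton and Turlach (2009), at their highest noise level. The last two columns give the power to which $n$ would have to be raised for the classical cut-off to equal $T_n$. These are limiting values calculated from (5), and convergence to them may be slow.

| Density | $\lambda$ | $1/(4u)$, least squares | $1/(4u)$, likelihood | $\sigma^2T_n^2/\log n$, least squares | $\sigma^2T_n^2/\log n$, likelihood |
|---|---|---|---|---|---|
| 1 | 0.500 | 0.38 | 0.52 | 1.32 | 1.39 |
| 2 | 0.340 | 0.45 | 0.62 | 1.22 | 1.27 |
| 3 | 3.625 | 0.18 | 0.23 | 2.93 | 3.36 |
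| 4 | 0.968 | 0.29 | 0.39 | 1.59 | 1.73 |

Table 1: Cluster and frequency constants when $\mathrm{var}(Z)/\mathrm{var}(X)=0.5$.

## 5 Conclusions

For normal errors and tails of normal type, unpenalized nonnegative deconvolution has a definite limiting form. Its clusters are distributed like the zeros of a Hermite polynomial, with a degree determined by the tails of $f$ and by the discrepancy. Likelihood gives a higher degree than least squares, and a strictly wider band of recovered frequencies.

Our results are univariate and do not cover the ridge penalty or integrated absolute difference. For least squares we have bounded the weight, but not the number, of clusters beyond $\pm R_n\cosh u$. These cases, and tails of other types, need further study.

## A Preliminary Estimates

### A.1 Notation

Rescale so that $\sigma=1$, and write $L=\log n$, $R=R_n$ and $T=T_n$. The notation $A\lesssim B$ means that, for every $\epsilon>0$, $A\le n^\epsilon B$ for all large $n$, uniformly in the variables displayed. Positive constants $c$ and $C$ may change from line to line. Put

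$$V(x)=\frac{\lambda x^2}2,\qquad W(y)=\frac{\lambda y^2}{2(1+\lambda)},\qquad q=e^{-W}+\frac1n,\qquad m(y)=e^{(\ell-1)W(y)/2}=e^{(1-\beta)y^2/2}.$$

The last equality defines $\beta$, and $(1+\lambda)\beta=\cosh^2u$. Let

$$\omega=(1+\lambda)\tanh u,\qquad\omega'=\beta\tanh u,\qquad K=L/(2u).$$

Then $R^2=2K/\omega$ and $T=\omega R$. Define $y_*>0$ by $W(y_*)=L$, and let $x_*=\beta y_*$. Substitution gives

$$\frac{V(R)}L=\frac{\tanh(\ell u)}{2u}<1,\qquad\left(\frac{R\cosh u}{x_*}\right)^2=\frac{\ell\tanh u}{2u}<1.\tag{7}$$

By (i), for each $\epsilon>0$ the density $f$ lies between constant multiples of $e^{-(1\pm\epsilon)V}$, and $g$ lies between constant multiples of $e^{-(1\pm\epsilon)W}$. On any range $|x|\le C\sqrt L$ they therefore equal $e^{-V}$ and $e^{-W}$ up to factors $n^{o(1)}$. These functions also vary by a factor $n^{o(1)}$ over unit intervals in such a range.

For a signed measure $\rho$, let $\|\rho\|_y$ be the supremum of $|\rho(I)|$ over intervals $I\subset[y-1,y+1]$. For a smooth function $a$, let $[a]_y$ be the supremum of $|a|+|a'|$ on $[y-1,y+1]$. Integration by parts gives

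$$\|a\rho\|_y\le C[a]_y\|\rho\|_y,\qquad\left|\int a\,d\rho\right|\le C\int[a]_y\|\rho\|_y\,dy.\tag{8}$$

We need two interpolation facts. Suppose that each derivative of $a$ is $\lesssim n$ on a unit interval $I$. On subintervals with length of order $n^{-\epsilon}$, the functions $a$ and $a'$ are within $n^{-2}$ of a Taylor polynomial and its derivative, the degree depending only on $\epsilon$. Equivalence of norms on such polynomials gives

$$\sup_I(|a|+|a'|)\lesssim\|a\|_{L^2(I)}+1/n.\tag{9}$$

Also, if every subinterval of length $n^{-\epsilon}$ contains a point where $|a|\le M$, then $\sup_I|a|\le C_\epsilon(M+1/n)$. This follows by Lagrange interpolation at points chosen from alternate subintervals.

### A.2 Reduction to a Fixed Sample Path

Let $G$ be the distribution with density $g$. Let $\mu_0$ be the probability measure with masses proportional to $f(Y_i)/g(Y_i)$ at the data. For each $\epsilon>0$, with probability tending to one, we have $\max_i|Y_i|\le(1+\epsilon)y_*$ and, for all $y$,

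$$\|G_n-G\|_y\le n^\epsilon\sqrt{q(y)/n},\qquad\|\mu_0-F\|_y\le n^\epsilon\sqrt{(e^{-V(y)}+1/n)/n}.\tag{10}$$

The bound on the maximum is a union bound. For (10), note that $f/g\lesssim1$ on $[-2y_*,2y_*]$, and that $F$ and $G$ have mass $O(n^{-2})$ elsewhere. Apply Bernstein's inequality to all subintervals with endpoints on a grid of mesh $n^{-2}$, including the whole interval to control the normalization of $\mu_0$. Other intervals follow by monotonicity.

One further probability statement, (21), is proved in appendix C for a countable family of non-random functions. Every subsequence has a further subsequence along which all these statements hold eventually, almost surely, for every rational $\epsilon>0$. It suffices to prove the theorems along such a sample path, which we now fix.

Let $g_0=\mu_0*\eta$, with distribution $G_0$. Since $W(y)\le V(x)+(y-x)^2/2$, it follows from (8) and (10) that

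$$|g_0-g|+|g_0'-g'|\lesssim\sqrt{q/n}.\tag{11}$$

Hence $q\lesssim g_0+1/n\lesssim q$. By (7) and (10), gaps between observations in $[-R\cosh u,R\cosh u]$ are at most $n^{-c}$.

### A.3 The Gradient

Let $\hat g=\hat\mu*\eta$, with distribution $\hat G$. Define the entire function

$$D(z)=\int\eta(z-y)\,\rho(dy),\qquad
\rho=\begin{cases}n\,\phi_{\sqrt2h}*(\hat G-G_n)-\kappa\,dy,&\ell=1,\\ n(dy-G_n/\hat g),&\ell=2,\end{cases}\tag{12}$$

where $\kappa$ is the Lagrange multiplier for the sum constraint. The first order conditions say that $D\ge0$ at every observation and $D=0$ at every atom of $\hat\mu$. For the NPMLE, $D\ge0$ on the whole line (Lindsay, 1983). Its atoms lie in the range of the data, since moving an outside atom towards that range increases (4).

**Lemma 1:**

(a) If $\ell=1$ then $\|\hat g-g\|_2\lesssim n^{-1/2}$ and $|\kappa|\lesssim\sqrt n$. If $\ell=2$ then $|\hat g-g|+|\hat g'-g'|\lesssim\sqrt{q/n}$.

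(b) $\|\rho\|_y\lesssim\sqrt n\min\{m(y),\sqrt n\}$.

(c) $|D|+|D'|\lesssim e^V$ on $[-R,R]$.

(d) There are nonnegative measures $\nu$ and $\nu'$ with $\hat\mu=\nu+\nu'$ such that
$$\|m\cdot\{(\nu-F)*\eta\}\|_2\lesssim n^{-1/2},\qquad\nu'*\eta\lesssim\sqrt{q/n},\qquad\nu'(\mathbb R)\lesssim n^{-1/2}.$$
If $\ell=1$ then $\nu'=0$.

*Proof.* (a) For $\ell=1$ put $a=\phi_{\sqrt2h}*(\hat g-g_0)$ and $B=\|\phi_h*(\hat g-g_0)\|_2^2$. For $\ell=2$ we use a standard device for convex models (van de Geer, 2000), putting

$$a=\frac{2(\hat g-g_0)}{\hat g+g_0},\qquad B=\int\frac{(\hat g-g_0)^2}{\hat g+g_0}.$$

Then $1-g_0/\hat g\le a$ and $\int a\,dG_0=-B$. In both cases, using $\int D\,d\hat\mu=0$ when $\ell=1$, we obtain

$$B+\frac1n\int D\,d\mu_0\le\int a\,d(G_n-G_0).$$

Both terms on the left are nonnegative.

Let $J=\{|y|\le2y_*+3\sqrt L\}$. Outside $J$ the densities $g$, $g_0$ and $\hat g$, their derivatives and their integrals are $O(n^{-2})$. In both cases $|a|\le2$ and $\int_Ja^2q\lesssim B+1/n$.

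Each derivative of $a$ is $\lesssim1$. For $\ell=2$ this holds because $a=2\tanh\{\frac12\log(\hat g/g_0)\}$, and the derivatives of $\log(\hat g/g_0)$ are differences of cumulants of distributions on $[-2y_*,2y_*]$. Thus (8)–(11) and the Cauchy–Schwarz inequality give

$$\int a\,d(G_n-G_0)\lesssim n^{-1/2}(B+1/n)^{1/2}.$$

It follows that $B\lesssim1/n$ and $\int D\,d\mu_0\lesssim1$.

For $\ell=1$, the transform of $\hat g-g_0$ is bounded by $2e^{-t^2/2}$, while $\psi_{\phi_h}\ge c$ on $|t|\le L$. So $\|\hat g-g_0\|_2\lesssim n^{-1/2}$, and (11) gives the first claim. Evaluating $D=0$ at an atom bounds $\kappa$.

For $\ell=2$, on a unit interval $I\subset J$ we have $\int_I\hat g\le2\int_Ig_0+2B\lesssim q$. Since $|\hat g'/\hat g|\le C\sqrt L$ on $J$, it follows that $\hat g\lesssim q$. Hence $\int_I(\hat g-g_0)^2\lesssim q/n$, and we apply (9) and (11).

(b) For $\ell=1$ use (a) and (10). For $\ell=2$ the claimed bound is equivalent to $\sqrt{n/q(y)}$. If $nq(y)\ge n^\epsilon$, then $\hat g\ge g/2$ near $y$ and we apply (8) to $\rho=(n/\hat g)(\hat G-G_n)$. Otherwise there are $\lesssim n^\epsilon$ observations near $y$. Each contributes mass $1/\hat g(Y_i)\le n/\eta(0)$ in absolute value, because $D(Y_i)\ge0$. As $\epsilon$ is arbitrary, (b) follows.

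(c) Let $|x|\le R$ and let $\epsilon$ be small. By (7) and (10), each interval of length $n^{-\epsilon}$ near $x$ has $\mu_0$-mass $\gtrsim n^{-\epsilon}e^{-V(x)}$. Since $\int D\,d\mu_0\lesssim1$, it contains an observation at which $0\le D\lesssim n^\epsilon e^{V(x)}$. All derivatives of $D$ are $\lesssim n$ by (b), so the interpolation facts apply.

(d) For $\ell=1$ this is (a). For $\ell=2$ let $\nu$ be the restriction of $\hat\mu$ to $[-x_*,x_*]$. We have the identity

$$m(y)\eta(y-x)=\sqrt n\,\eta(y_*-x)\exp\{(x-x_*)(y-y_*)-\beta(y-y_*)^2/2\}.$$

Also $\hat g(\pm y_*)\lesssim1/n$. Integrate the identity against $\hat\mu$ over values of $x$ with $(x-x_*)(y-y_*)\le0$, and argue symmetrically at $-y_*$. This gives

$$m\cdot(\nu*\eta)\lesssim n^{-1/2}e^{-\beta(|y|-y_*)^2/2}\quad(|y|\ge y_*),\qquad m\cdot(\nu'*\eta)\lesssim n^{-1/2}\quad(|y|\le y_*).$$

On $|y|\ge y_*$ we also have $\nu'*\eta\le\hat g\lesssim1/n$ and $\int m^2g^2\lesssim1/n$. Together with (a), these prove the first two bounds. The third follows by integrating the second over $J$. ∎

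By (b) and (8), for all real $x$ and $b$,

$$|D(x+ib)|\lesssim(1+|b|)\,e^{b^2/2}\sqrt n\,\sup_y\big[\min\{m(y),\sqrt n\}\,\eta(x-y)\big].\tag{13}$$

## B Consequences of Nonnegativity

### B.1 Hermite Expansions

Hermite expansions are a standard tool for normal mixtures; see Kim (2014), for example. Let $H_k$ be the orthonormal Hermite functions, which satisfy $|H_k|\le1$. Mehler's formula (Szegő, 1975) states that, for $s>0$,

$$\sum_{k\ge0}e^{-2sk}H_k(x)H_k(y)=\frac{\exp\{-\frac14(x+y)^2\tanh s-\frac14(x-y)^2\coth s\}}{\sqrt{\pi(1-e^{-4s})}}.\tag{14}$$

Write $H_k^\theta(x)=\theta^{1/4}H_k(\sqrt\theta x)$ and $p_k=e^VH_k^\omega$. Taking $2s=u$ in (14), and using $\omega\omega'=\sinh^2u$, gives

$$m(y)\eta(x-y)=c_0\sum_ke^{-ku}p_k(x)H_k^{\omega'}(y)\tag{15}$$

for a constant $c_0>0$. Lemma 1(d) therefore implies

$$\left|\int p_k\,d(\nu-F)\right|\lesssim n^{-1/2}e^{ku}=e^{(k-K)u}.\tag{16}$$

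Define

$$E_s(x)=e^{(\lambda-\omega\tanh s)x^2/2},\qquad\Lambda(x)=\min_{1/L\le s\le u}e^{Ks}E_s(x),$$

and let $s(x)$ be the minimizer. When it is interior it solves $|x|=R\cosh s$. Since $\lambda-\omega\tanh u=1/\beta-1$, we have $E_s\ge E_u\ge1$ and

$$m(y)\eta(x-y)=(2\pi)^{-1/2}E_u(x)\,e^{-\beta(y-x/\beta)^2/2}.$$

By (i), $\int E_s\,dF<\infty$ for each $s>0$. Setting $x=y$ in (14) gives $|p_k|\le Cs^{-1/4}e^{ks}E_s$ for $0<s\le u$. In particular,

$$|p_k(x)|\lesssim e^{(k-K)s(x)}\Lambda(x).\tag{17}$$

Next let $c_k$ be the coefficients of $\exp\{-A(y-y_0)^2/2+ity\}$ in the basis $H_k^\theta$. Here $A$ lies in a compact subset of $(0,\infty)$ and $|y_0|+|t|\le C\sqrt L$. Integrating (14) against this function and its conjugate gives

$$\sum_ke^{-2sk}|c_k|^2=C(s)\exp\left\{-\frac{A\theta y_0^2\tanh s}{A+\theta\tanh s}-\frac{t^2\tanh s}{\theta+A\tanh s}\right\}.$$

With $z=e^{-2s}$, the factor $C(s)$ is proportional to $\{(A+\theta)^2-(A-\theta)^2z^2\}^{-1/2}$. The right side is thus analytic in a $z$-disc of radius greater than one, so the identity also holds for small negative $s$. The exponent is $-2sk_0+O(s^2L)$, where $k_0=(\theta y_0^2+t^2/\theta)/2$. Hence, for all sufficiently small $s\ge0$,

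$$|c_k|\le C\exp(-s|k-k_0|+Cs^2L).\tag{18}$$

### B.2 Two Lemmas

**Lemma 2:** $\int\Lambda\,d(\nu+F)\lesssim1$.

*Proof.* For $F$ use $\Lambda\le e^{K\epsilon}E_\epsilon$. For $\nu$ consider the nonnegative functions

$$\Pi_j(x)=e^{V(x)}H_j(x\sqrt{\omega/2})^2.$$

Each is a linear combination of $p_0,\ldots,p_{2j}$ whose coefficient vector has bounded Euclidean norm. By (14), $\sum_je^{-2sj}\Pi_j=C_sE_s$ with $C_s=\{\pi(1-e^{-4s})\}^{-1/2}$. For $j\le CL$ this gives $\int\Pi_j\,dF\lesssim1$, and then (16) gives

$$\int\Pi_j\,d\nu\lesssim\max\{1,e^{(2j-K)u}\}.$$

Fix a small $\epsilon>0$ and a unit interval $I$ containing a point $x_0$ with $|x_0|\le2y_*$. Put $s=\max\{s(x_0),\epsilon\}$ and $k=\omega x_0^2/(2\cosh^2s)$. For $x\in I$, give $j$ probability proportional to $e^{-2sj}\Pi_j(x)$. Differentiating $\log\{C_sE_s(x)\}$ in $s$ shows that $2j$ has mean $k+O(\sqrt L)$ and variance $O(L)$. By Chebyshev's inequality, at least half of the sum comes from $|2j-k|\le C\sqrt L$. Since $\nu\ge0$,

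$$\int_I\Lambda\,d\nu\le\int_Ie^{Ks}E_s\,d\nu\lesssim e^{(K-k)s}\max\{1,e^{(k-K)u}\}.$$

If $\epsilon<s<u$ then $k=K$, and if $s=u$ then $k\ge K$. In both cases the right side is one. If $s=\epsilon$ then $k\le K$ and the right side is at most $e^{K\epsilon}$. Sum over $O(\sqrt L)$ intervals and let $\epsilon$ decrease to zero. ∎

The next lemma identifies oscillations that the fit cannot contain at the size of the sampling noise.

**Lemma 3:** Let $a(y)=m(y)\exp\{-A(y-y_0)^2/2+ity\}$, where $A$ lies in a compact subset of $(1-\beta,\infty)$. Suppose that $\sup|a|\le\sqrt n$, that $|y_0|\le C\sqrt L$ and that $c\sqrt L\le|t|\le C\sqrt L$. If

$$\omega'y_0^2+t^2/\omega'\ge2(1+2\epsilon)K$$

for a fixed $\epsilon>0$, then $|\int a(\hat g-g)|\le n^{-1/2-c'}$ for some $c'>0$ and all large $n$.

*Proof.* A normal integral and the Cauchy–Schwarz inequality give

$$|a*\eta|=e^{-t^2/\{2(A+\beta)\}}\,(|a|*\eta),\qquad|a|*\eta\le CE_u.\tag{19}$$

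When $\ell=2$ we have $\sqrt q\le1/m+n^{-1/2}$, so $\int|a|\sqrt q\le C$. By (19) and Lemma 1(d), the contribution of $\nu'$ is at most $n^{-1/2-c}$.

It remains to bound $\int(a*\eta)\,d(\nu-F)$. By (15), $a*\eta=c_0\sum a_ke^{-ku}p_k$, where $a_k$ are the coefficients of $a/m$ in the basis $H_k^{\omega'}$. They are bounded, and (18) gives $|a_k|\le n^{-c}$ for $k\le(1+\epsilon)K$. Write the series as $S_1+S_2$, where $S_1$ contains the terms with $k\le K$. By (16), $|\int S_1\,d(\nu-F)|\lesssim n^{-1/2-c}$.

By (17), the $k$th term of the series at $x$ is

$$\lesssim n^{-1/2}|a_k|\,e^{-(k-K)\{u-s(x)\}}\Lambda(x).$$

Fix $\delta>0$. If $s(x)\le u-\delta$, summation gives

$$|S_2|\lesssim n^{-1/2}(n^{-c}+e^{-\epsilon K\delta})\Lambda.$$

If $s(x)>u-\delta$ then $\sqrt nE_u\le e^{K\delta}\Lambda$, so (19) gives

$$|S_2|\le|a*\eta|+|S_1|\lesssim n^{-1/2-c}e^{K\delta}\Lambda.$$

Here $c$ does not depend on $\delta$. Choose $\delta$ so that $K\delta\le cL/2$, and apply Lemma 2. ∎

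## C Proof of Theorem 1

### C.1 An Upper Bound for the Gradient

For $z=x+ib$ define

$$\Phi_s(z)=Ks+\tfrac12(\lambda-\omega\tanh s)x^2+\tfrac12(\omega\coth s-\lambda)b^2,\qquad\Phi=\inf_{0<s\le u}\Phi_s.$$

Note that $e^{\Phi_u(z)}=\sqrt nE_u(x)e^{b^2/2}$. Let $\mathcal E$ be the open ellipse

$$x^2/\cosh^2u+b^2/\sinh^2u<R^2.$$

The derivative of $\Phi_s$ in $s$ is $K-\frac\omega2(x^2/\cosh^2s+b^2/\sinh^2s)$, which is increasing. So $\Phi=\Phi_u$ outside $\mathcal E$. If $z=R\cosh(s+i\vartheta)$ with $0<s\le u$, the infimum is attained at this $s$ and

$$\Phi(z)=\tfrac12\operatorname{Re}\left\{\lambda z^2-\omega z\sqrt{z^2-R^2}\right\}+K\log\left|\frac{z+\sqrt{z^2-R^2}}R\right|.$$

Thus $\Phi$ is continuous, is harmonic on $\mathcal E\setminus[-R,R]$, and equals $V$ on $[-R,R]$. Its normal derivative on either side of that segment is $\omega\sqrt{R^2-x^2}$. Its Riesz measure (the Laplacian divided by $2\pi$) in $\mathcal E$ is therefore

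$$\frac\omega\pi\sqrt{R^2-x^2}\,dx\quad\text{on }[-R,R],$$

which has total mass $K$.

By (13), $|D|\lesssim e^{\Phi_u}$ on $|z|\le C\sqrt L$. Lemma 1(c) and the maximum principle on $\mathcal E\setminus[-R,R]$ then give

$$|D(z)|\lesssim e^{\Phi(z)}\qquad(|z|\le C\sqrt L).\tag{20}$$

Let $U_n(\zeta)=L^{-1}\log|D(\sqrt L\zeta)|$. Its Riesz measure places mass $1/L$ at each rescaled zero of $D$, counted with multiplicity. A tilde will denote the same rescaling of other objects. For example, $\tilde R=R/\sqrt L$ and $\tilde\Phi(\zeta)=\Phi(\sqrt L\zeta)/L$, neither of which depends on $n$.

We use Theorem 4.1.9 of Hörmander (1990). A sequence of subharmonic functions that is locally uniformly bounded above either tends locally uniformly to $-\infty$, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $U$. In the latter case $\limsup\sup_S(U_n-\varphi)\le\sup_S(U-\varphi)$ for compact $S$ and continuous $\varphi$.

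Pass to such a subsequence, allowing $U\equiv-\infty$ for the moment. By (20), $U\le\tilde\Phi\le\tilde\Phi_u$. It suffices to prove the theorem along every such subsequence.

### C.2 Points at Which the Bound Is Attained

Let $\zeta_0$ be a non-real point with rational coordinates outside the closure of $\tilde{\mathcal E}$, and write $\sqrt L\zeta_0=x_0+ib_0$. Require $x_0=0$ if $\ell=1$, and $|x_0|<x_*$ if $\ell=2$. We show that $U(\zeta_0)=\tilde\Phi_u(\zeta_0)$.

Associate with $\zeta_0$ a non-random function $a$ of the form in Lemma 3, as follows.

- If $\ell=1$, take $y_0=0$, $A=1/(1+2h^2)$ and $t=Ab_0$.
- If $\ell=2$, take $y_0=x_0/\beta$ and $t=b_0$. Since $|y_0|/y_*$ is a constant less than one, we may fix $A\ge2$ so large that $\sup|a|\le n^{1/2-c}$.

Because $\omega'/\beta^2=\omega/\cosh^2u$ and $1/\omega'=\omega/\sinh^2u$, the position of $\zeta_0$ ensures that Lemma 3 applies.

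The variable $\operatorname{Re}a(Y_1)$ is bounded by $n^{1/2-c}$. Its second moment is $\gtrsim1$, since $m^2g\gtrsim1$ near $y_0$. Its mean is $O(n^{-c})$ by (19). The Berry–Esseen theorem therefore shows that, for each $\epsilon>0$, with probability tending to one,

$$\left|\int a\,d(G_n-G)\right|\ge n^{-1/2-\epsilon}.\tag{21}$$

This is the statement included in the choice of sample path in A.2.

Suppose that $U(\zeta_0)<\tilde\Phi_u(\zeta_0)$. Upper semicontinuity and the quoted theorem give

$$e^{-b^2/2}|D(x_0+ib)|\le n^{1/2-c}E_u(x_0)\qquad(|b-b_0|\le c\sqrt L).\tag{22}$$

We will deduce that

$$\left|\int a\,d(\hat G-G_n)\right|\le n^{-1/2-c}.\tag{23}$$

Together with Lemma 3, this contradicts (21).

For $\ell=1$ we have

$$D(ib_0)+\kappa=n(A/2\pi)^{1/2}e^{Ab_0^2/2}\int a\,d(\hat G-G_n).$$

Since $(1-A)b_0^2\to0$, $b_0^2\ge cL$ and $|\kappa|\lesssim\sqrt n$, (23) follows from (22).

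For $\ell=2$ write $a(y)g(y)=S(y)\eta(y-x_0)e^{ity}$. The function $S$ is $g$ times a normal curve, so it is a positive mixture of normal curves with a common fixed variance. Its Fourier transform at $r$ is therefore bounded by $\|S\|_1e^{-cr^2}$. The formula for $m\eta$ in B.1, with $m^2=e^W$, gives $\|S\|_1\lesssim1/E_u(x_0)$. Moreover,

$$\left|\int\eta(y-x_0)e^{iby}\rho(dy)\right|=e^{-b^2/2}|D(x_0+ib)|.$$

Express $S$ by Fourier inversion, using (22) for $b$ near $b_0$ and (13) for other $b$. This gives $|\int ag\,d\rho|\le n^{1/2-c}$. Finally,

$$g\rho=n(\hat G-G_n)+(g-\hat g)\rho,$$

and $\|(g-\hat g)\rho\|_y\lesssim1$ by Lemma 1 and (8). The last term thus contributes $\lesssim\sup|a|\le n^{1/2-c}$, which proves (23).

In particular $U\not\equiv-\infty$. The set where $U=\tilde\Phi_u$ is closed, by upper semicontinuity. It therefore contains the top of the ellipse, $i\tilde R\sinh u$. When $\ell=2$ it also contains all real $\zeta$ with $\tilde R\cosh u\le|\zeta|\le\tilde x_*$.

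### C.3 The Limiting Distribution of Zeros

Let $U(\zeta_1)=\tilde\Phi_u(\zeta_1)$. Since $\tilde\Phi_u$ is quadratic, its mean on the circle of radius $r$ about $\zeta_1$ is $U(\zeta_1)+Cr^2$. The mean of $U$ lies between this value and $U(\zeta_1)$. There are two consequences.

1. By Jensen's formula, the Riesz measure of $U$ gives mass $O(r^2)$ to the disc of radius $r$ about $\zeta_1$, uniformly in $\zeta_1$.

2. Suppose that $\Psi$ is harmonic with $U\le\Psi\le\tilde\Phi_u$ on a domain $\Omega$, and that $\Omega$ contains a disc with $\zeta_1$ on its boundary. Then $U=\Psi$ on $\Omega$.

To see the second, note that otherwise $\Psi-U$ is positive and superharmonic. Comparison on an annulus bounds it below in that disc by a multiple of the distance to the disc's boundary. The circular mean of $\tilde\Phi_u-U\ge0$ would then be at least $cr$, which is impossible for small $r$.

Apply the second consequence at the top of the ellipse, with $\Psi=\tilde\Phi$ and $\Omega=\tilde{\mathcal E}\setminus[-\tilde R,\tilde R]$. It shows that $U=\tilde\Phi$ there. Riesz measures converge vaguely under $L^1_{\rm loc}$ convergence. So the zeros of $D$ in compact subsets of the rescaled ellipse have the semicircular limit found in C.1, with total mass $K/L=1/(2u)$.

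Now let $\ell=2$. Cover the real segment $[\tilde R\cosh u,\tilde x_*]$ by $O(1/r)$ discs of radius $r$ centred on it. The first consequence shows that this segment has Riesz measure zero.

On the strip $x_*<\operatorname{Re}z<y_*$, the supremum in (13) is attained at $y=y_*$. Thus $U\le\Psi\le\tilde\Phi_u$ on the rescaled strip, where

$$\Psi(\zeta)=1-\tfrac12\operatorname{Re}(\tilde y_*-\zeta)^2$$

is harmonic. The second consequence, applied at $\tilde x_*$, gives $U=\Psi$ there. Upper semicontinuity gives $U(\tilde y_*)>-\infty$, so there is no point mass at $\tilde y_*$ either.

The negative half line is treated in the same way. All atoms are zeros of $D$ and lie in $|x|\le\{1+o(1)\}y_*$. Hence, when $\ell=2$, only $o(L)$ atoms lie outside $[-bR,bR]$ for any fixed $b>1$.

### C.4 From Zeros to Clusters

Fix $1<b<\cosh u$, and consider the clusters meeting $[-bR,bR]$. There are $O(L)$ zeros of $D$ nearby and gaps in the data are at most $n^{-c}$. So each such cluster has diameter at most $n^{-c}$.

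Each cluster accounts for at least two zeros, counted with multiplicity. This is clear for the NPMLE, because $D\ge0$, and for a cluster containing two observations or a multiple zero. In the remaining case the cluster is a single observation and $D$ is negative on an adjacent interval. That interval contains no observation, and ends at a nearby zero which is not an atom. Two clusters can claim the same such zero only if $D$ is negative on both sides of it, in which case the zero is multiple.

Every vague limit of $N_n/L$ on $(-\cosh u,\cosh u)$ is therefore bounded above by the measure on the right of (6). To prove equality we show that the number $M$ of clusters meeting $[-bR,bR]$ is at least $\{1-o(1)\}K/2$. We use the classical squared polynomial argument from the theory of quadrature.

Suppose that $2M\le(1-\epsilon)K$ along a subsequence. Choose a real polynomial $P$ of degree $M$ vanishing at the positions of these clusters, and put

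$$\Pi(x)=P(x)^2e^{V(x)-\omega x^2/2}=\sum_{k\le2M}c_kp_k(x),$$

scaled so that $\sum c_k^2=1$. The function $\Pi e^{-V}$ is nonnegative, is at most $C\sqrt L$, and has unit $L^2$ norm. The bound $|p_k|\le Ce^{ku}E_u$ shows that almost all of this norm comes from $|x|\le C\sqrt L$. Hence $\int\Pi\,dF\gtrsim1$.

By (16), $|\int\Pi\,d(\nu-F)|\lesssim n^{-\epsilon/2}$. For $|x|>bR$ the quantity $s(x)$ is bounded away from zero, so (17) gives $\Pi\le n^{-c}\Lambda$. For $|x|\le bR+1$, (17) and the identity

$$H_k'=\sqrt{k/2}\,H_{k-1}-\sqrt{(k+1)/2}\,H_{k+1}$$

give $|\Pi'|\lesssim\Lambda$. Every atom in $[-bR,bR]$ is within $n^{-c}$ of a zero of $\Pi$, so $\Pi\le n^{-c}\Lambda$ at these atoms as well. Lemma 2 now gives $\int\Pi\,d\nu\le n^{-c}$, which is a contradiction.

This proves (6), and C.3 extends it to all intervals when $\ell=2$. Finally, let $\ell=1$ and fix $0<s<u$. On $|x|\ge R\cosh s$ we have $\Lambda\ge e^{Ks}=n^{s/(2u)}$. The last assertion of the theorem follows from Lemma 2 on taking $s$ close to $u$. ∎

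## D Proof of Theorem 2

### D.1 Part (a)

Write $e^{itx}=\sum c_kp_k(x)$, where $c_k$ are the coefficients of $e^{itx-V(x)}$ in the basis $H_k^\omega$. For $|t|\le(1-\epsilon)T$, (18) applies with

$$k_0=t^2/(2\omega)\le(1-\epsilon)K.$$

Put $K_1=(1-\epsilon/2)K$. The coefficients are bounded and, for a sufficiently small fixed $\delta>0$,

$$|c_k|\le n^{-c}e^{-2\delta(k-K_1)}\qquad(k>K_1).$$

Split the series as $S_1+S_2$, where $S_1$ contains the terms with $k\le K_1$. By (16), $|\int S_1\,d(\nu-F)|\lesssim n^{-\epsilon/4}$.

Where $s(x)\le\delta$, (17) gives $|S_2|\lesssim n^{-c}\Lambda$. Where $s(x)>\delta$ we have $\Lambda\ge e^{K\delta}$, and so

$$|S_2|\le1+|S_1|\lesssim e^{-\epsilon K\delta/2}\Lambda.$$

These bounds are uniform in $t$, with exponents that do not depend on the sample path. Lemma 2 and $\nu'(\mathbb R)\lesssim n^{-1/2}$ complete the proof.

### D.2 Part (b)

Suppose that the supremum in (b) is at most $n^{-c}$ along a subsequence. We use the gradient itself to construct a test function. Let

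$$\chi(z)=D(z)e^{-(1+\lambda)z^2/2},$$

so that $\int\chi\,d\hat\mu=0$. By (20), and by (13) for large $|x|$,

$$|\chi(x+ib)|\lesssim\exp\{Ks+\tfrac12(\omega\coth s+1)b^2-\tfrac12x^2\}$$

for each fixed $s\in(0,u]$ and $|b|\le C\sqrt L$. Taking $b=0$ and $s$ arbitrarily small gives $|\chi(x)|\lesssim e^{-x^2/2}$. The Fourier transform of $\chi$ is therefore $\lesssim1$.

Now shift the contour in that transform to $b=\pm sR$. Its modulus at $t$ is then

$$\lesssim\exp(2Ks+Cs^2L-sR|t|).$$

Since $RT=2K$, a small fixed $s$ makes the integral of this bound over $|t|>(1+\epsilon)T$ at most $n^{-c}$. Fourier inversion and our supposition give

$$\left|\int\chi\,dF\right|=\left|\int\chi\,d(\hat\mu-F)\right|\le n^{-c}.$$

We have $D\ge0$ at the observations, which are at most $n^{-c}$ apart in $[-R,R]$. Lemma 1(c) thus gives $D\ge-n^{-c}e^V$ on that interval. Outside it, $|\chi|\le n^{-c}$. Hence $\int|\chi|\,dF\le n^{-c}$.

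By (i), Lemma 1(c) and (9), it follows that $|D|\le n^{-c}$ on $[-\delta\sqrt L,\delta\sqrt L]$ for some small $\delta>0$. After rescaling, this segment has positive harmonic measure in $\tilde{\mathcal E}\setminus[-\tilde R,\tilde R]$. The maximum principle and (20) then force $U<\tilde\Phi$ in that domain for every subsequential limit $U$. This contradicts C.3. ∎
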